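\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\MMS}{\operatorname{MMS}}

\title{\bf Maximin Share Allocations for Lexicographic Extensions\\ of Arbitrary Value Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact maximin share (MMS) allocations of indivisible goods under nonnegative additive valuations. In a lexicographic extension, every good above a designated lower part is worth at least as much as all strictly less valuable goods together. We prove that an MMS allocation exists whenever each agent's valuation is such an extension and her lower values lie, after scaling, in $\{0,a,b\}$, $\{0,1,2,d\}$, $\{0,1,d,d+1\}$, or $\{0,1,2,3,4\}$. Here $a>b>0$ are arbitrary reals, $d\ge2$ is an integer, and every choice may depend on the agent. This adds the first family, and odd $d$ in the second, to the existence theorem of Teh (2026). It also contains the theorem of Zhang (2026) on personalized bivalued goods. For $n$ agents and $m$ goods, we find the allocation with $O(nm\log^2(2+m))$ arithmetic operations.
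\end{abstract}

\section{Introduction}

Indivisible goods cannot always be shared so that each of $n$ agents receives a $1/n$ fraction of her total value. The \emph{maximin share} (MMS) of \citet{budish} is a standard substitute. It is the largest $t$ for which the agent can form $n$ disjoint bundles, each worth at least $t$ to her. An MMS allocation gives every agent at least this value. Such allocations can fail to exist under additive valuations \citep{kpw}, which raises the problem of finding domains on which they are guaranteed \citep[Open Problem~6]{survey}.

Two recent theorems give incomparable domains. \citet{zhang} allows each agent any two values. Zero counts as one of the two, and no further value may occur. \citet{teh} allows zero-valued goods and any number of high-priority classes, in which one good is worth at least all less valuable goods together. Below these classes, however, the scaled values must lie in one of
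\begin{equation}\label{eq:old}
 \{0,1,d,d+1\},\quad \{0,1,2,2e\},\quad \{0,1,2,3,4\},\qquad d,e\in\mathbb Z_{\ge2}.
\end{equation}
In particular, the ratio of a larger to a smaller positive lower value is always an integer or of the form $(d+1)/d$.

Neither theorem covers an agent with many goods at each of the values $0$, $3$, and $5$. Neither covers an agent who ranks some high-priority goods above many threes and fives, or a general instance that mixes agents from the two domains. Does exact MMS survive when the lower part uses an arbitrary pair of positive values?

\subsection{Our Results}

It does. Theorem~\ref{thm:main} guarantees an MMS allocation whenever each agent's valuation is a lexicographic extension of a lower part whose scaled values lie in one of
\begin{equation}\label{eq:new}
 \{0,a,b\},\quad \{0,1,2,d\},\quad \{0,1,d,d+1\},\quad \{0,1,2,3,4\},
\end{equation}
where $a>b>0$ are real and $d\ge2$ is an integer. Agents may differ in their families, parameters, scales, and classes. The algorithm uses $O(nm\log^2(2+m))$ arithmetic operations, the bound that Teh obtains for \eqref{eq:old}.

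The theorem contains Teh's existence theorem and Zhang's theorem for goods, and it allows both kinds of agents in one instance. To our knowledge, it is new even without higher classes, when each agent $i$ has values in $\{0,a_i,b_i\}$.

Teh's algorithm removes one bundle at a time without lowering any remaining agent's MMS. His selection rule loses this property already for the values two and five. We keep the rule but let a removal leave some agents slightly short. Each of them records her shortfall as a \emph{credit}, which she may count toward a later bundle. Two facts allow the credits to be repaid. First, all agents whose credits grow in the same step agree on which goods have the larger lower value and which have the smaller one. Second, if one of them ends below her target, she can redivide those goods with the agent served in that step. The redivision uses only one of the credits held before the step. Undoing the steps in reverse order leads back to the start, where all credits are zero.

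\subsection{Related Work}

Exact MMS allocations are known for the values $\{0,1,2\}$ \citep{amns}, for one common pair of values \citep{feige}, and for weakly lexicographic valuations and personalized pairs with integer ratios \citep{eps}. For goods, these domains all lie within ours. In a different direction, \citet{fg} obtain exact MMS for sufficiently many agents when the values are bounded positive integers and the MMS bundles have bounded size. Our theorem holds for every number of agents.

The closest work is \citet{teh}. We use his selection rule, which builds on the spaced bundles of \citet{eps}, and his implementation of it. We cite his preservation theorem for the families in \eqref{eq:old}. Lemma~\ref{lem:head} adapts his argument that a spare high-priority good can replace a bundle of lower goods.

Describing an agent with two values by one edge of a planar integer hull follows \citet{zhang}, who then rounds a fractional solution for all agents at once. \citet{cwz} also use integer hulls, for instances with two types of items. The credits and their repayment (Lemmas~\ref{lem:short} and~\ref{lem:exchange}) are the new ingredients here. The repayment is a relative of the classical cut-and-choose argument.

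\section{Preliminaries}

There are $n$ agents and a set $G$ of $m$ goods. Agent $i$ has a nonnegative additive valuation $v_i$. For a valuation $v$, a \emph{$k$-partition of $U$ at $t$} divides $U$ into $k$ bundles, each worth at least $t$. The largest such $t$ is $\MMS_k(v,U)$, and $\mu_i=\MMS_n(v_i,G)$. To obtain a $k$-partition it suffices to find $k$ disjoint bundles of the required value. Inequalities, floors, and ceilings of vectors are taken coordinatewise.

\paragraph{The valuation domain.}
We use the notion of extension from \citet[Definition~2.1]{teh}.

\begin{definition}\label{def:ext}
A valuation $v$ is a \emph{lexicographic extension} of its \emph{lower part} $C\subseteq G$ if $C$ contains all zero-valued goods and each $g\notin C$ is worth more than every good in $C$ and satisfies
\[
 v(g)\ge v(\{g':v(g')<v(g)\}).
\]
The goods outside $C$, grouped by value, form the \emph{higher classes}.
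\end{definition}

This condition survives the deletion of goods. Throughout, each agent's scaled lower values lie in one of the sets in \eqref{eq:new}. An agent is \emph{basic} if her original valuation has a description using \eqref{eq:old}. The lower values of a nonbasic agent thus lie in $\{0,a,b\}$, or in a scaling of $\{0,1,2,d\}$ with $d$ odd.

\paragraph{Targets and ordered instances.}
Fix targets $t_i\le\mu_i$. Agents with target zero can be dismissed without goods, so we assume $t_i>0$. We also assume that the goods are listed so that all agents' values are nonincreasing. This loses no generality \citep{bl,bk}: an allocation for the separately sorted valuations becomes, through a picking sequence, an allocation of the original goods that is at least as good for everyone.

Let $U$ be the set of remaining goods and $k$ the number of remaining agents. A subset of an ordered set $V$ is \emph{spaced in $V$} if, for every $X$, it contains at most $\ceil{X/k}$ of the first $X$ goods of $V$. An example is the set $S_q(V)$ of goods with ranks $1,k+1,\dots,(q-1)k+1$. A bundle \emph{precedes} another if it has fewer goods, or if it has equally many and its increasing rank vector is lexicographically larger. Deleting a good from a spaced bundle, or exchanging it for a later unselected good, gives a spaced bundle that precedes it.

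For a given valuation, $D'$ \emph{dominates} $D$ if some injection from $D$ to $D'$ never lowers a good's value. For subsets of $V$, this implies that $V\setminus D$ dominates $V\setminus D'$. The set $S_q(V)$ dominates every spaced set of at most $q$ goods.

\paragraph{Earlier results used.}
The existence proof uses the following result for basic agents only.

\begin{theorem}[{\citealp[Theorem~4.1 and Lemma~4.3]{teh}}]\label{thm:teh}
Let $v$ be an ordered valuation on $U$ that is a lexicographic extension of a lower part with scaled values in one of the sets in \eqref{eq:old}. Suppose $U$ has a $k$-partition at $t>0$, where $k\ge2$. If $B$ is nonempty and spaced, and no spaced bundle worth at least $t$ precedes $B$, then $U\setminus B$ has a $(k-1)$-partition at $t$.
\end{theorem}

To compute the targets we also use \citet[Lemma~4.2]{teh}. If $F$ consists of $k\ell+r$ goods of value $H$, with $0\le r<k$, and $V$ consists of less valuable goods with $v(V)\le H$, then
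\begin{equation}\label{eq:rec}
 \MMS_k(v,V\cup F)=\ell H+\MMS_{k-r}(v,V).
\end{equation}

\section{The Algorithm}\label{sec:alg}

We first describe the data kept for a nonbasic agent with valuation $v$ and target $t$.

\paragraph{Heads and tails.}
A \emph{split} divides $U$ into a \emph{head} $K$ and a \emph{tail} $R=U\setminus K$. The head is a possibly empty prefix made of whole higher classes of $U$, each of size divisible by $k$. We require the \emph{residual target} $s=t-v(K)/k$ to be positive. A bundle is \emph{even} if it contains exactly a $1/k$ fraction of each class in $K$.

The tail is \emph{short} if $s\le\ceil{N/k}H$, where $H$ is its largest singleton value and $N$ is the number of its goods with that value. It is \emph{two-valued} or \emph{three-valued} if it is not short, consists of the remaining lower part, and has exactly that many distinct positive values.

\paragraph{Contracts and credits.}
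Suppose the tail is the remaining lower part and its values lie in $\{0,a,b\}$, with $a>b>0$. Call its goods of value $a$ \emph{large} and those of value $b$ \emph{small}. For $D\subseteq R$, let
\[
 c(D)=(\text{number of large goods in }D,\ \text{number of large or small goods in }D),
\]
and put $\theta=c(R)$. An integer point $x$ is \emph{sufficient} if $0\le x_1\le x_2$ and $(a-b)x_1+bx_2\ge s$.

A \emph{contract} consists of two sufficient points $L,T$ and a \emph{credit} $E$. Either $L=T$, in which case we put $w=(1,1)$, or $L_1<T_1$ and $L_2>T_2$, in which case we put $w=(L_2-T_2,\,T_1-L_1)$. The credit must satisfy $0\le E<\min\{w_1,w_2\}$. Define
\[
 \tau=w\cdot L=w\cdot T,\qquad o=(L_1,T_2),\qquad
 Q(E)=\{x\in\mathbb R^2:\ x\ge o,\ w\cdot x+E\ge\tau\}.
\]
The set $Q(0)$ is the segment $[L,T]$ plus the nonnegative quadrant. Hence $c(D)\in Q(0)$ implies $v(D)\ge s$. The contract is \emph{valid} if
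\begin{equation}\label{eq:valid}
 \theta\ge ko\qquad\text{and}\qquad w\cdot\theta+E\ge k\tau .
\end{equation}
The \emph{shortfall} of a set $D\subseteq R$ is
\begin{equation}\label{eq:shortfall}
 E'=(k-1)\tau-w\cdot(\theta-c(D)).
\end{equation}
An agent holding a valid contract with positive credit is a \emph{creditor}. Two agents with contracts are \emph{similar} if they have the same large goods and the same small goods in $U$. Their values for these goods may differ. Superscripts indicate the owner of a contract when needed.

\paragraph{Acceptable bundles.}
An agent with a contract \emph{accepts} $B$ if $v(B\cap K)\ge t-s$ and $c(B\cap R)\in Q(E)$. When $E=0$, this implies $v(B)\ge t$. An agent without a contract accepts $B$ if $v(B)\ge t$.

Algorithm~\ref{alg} is first called with all goods and no creditors. Goods left unassigned at the very end are handed out arbitrarily.

\begin{algorithm}[ht]
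\caption{Allocation with credits}\label{alg}
\begin{algorithmic}[1]
\Require Goods $U$ and $k$ agents, each of whom is a creditor or has a $k$-partition at her target.
\State If $k=1$, give $U$ to the only agent and return.
\State Each nonbasic agent who is not a creditor computes a split (Lemma~\ref{lem:split}). If her tail is two-valued, she also computes a valid contract with zero credit (Lemma~\ref{lem:contract}).\label{line:prep}
\State Among spaced bundles accepted by some agent, let $B$ be the one that precedes all others.
\State Let $J$ be the set of agents with contracts for whom $B$ is even and $B\cap R$ has positive shortfall. Let $J^*\subseteq J$ consist of those for whom $B$ contains both a large and a small good.
\If{$J^*\ne\varnothing$}
 \State The agents in $J^*$ have the same $\theta$ and $x=c(B\cap R)$. Pick $h\in\{1,2\}$ with $|x_h-\theta_h/k|<1$.
 \State Choose $i\in J^*$ maximizing $E^i/w^i_{3-h}$.
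\Else
 \State Choose any $i\in J$. If $J$ is empty, choose any agent $i$ who accepts $B$.
\EndIf
\State Give $B$ to $i$ and recurse on $U\setminus B$ with the other agents. Each agent in $J\setminus\{i\}$ enters that call with her split restricted to $U\setminus B$, the same $L$ and $T$, and her shortfall as credit. The others enter without contracts.
\State If some $j\in J^*\setminus\{i\}$ is below her target, redivide the large and small goods held by $i$ and $j$ (Lemma~\ref{lem:exchange}).
\end{algorithmic}
\end{algorithm}

The bundle $B$ exists, because everyone accepts the bundle of all ranks $1,k+1,2k+1,\dots$. Indeed, it is worth at least $v(U)/k$. For an agent with a contract it is even, and its tail has count vector $\ceil{\theta/k}$, which lies in $Q(E)$ by \eqref{eq:valid}.

\begin{theorem}\label{thm:main}
Suppose every agent has a nonnegative additive valuation that is a lexicographic extension of a lower part with scaled values in one of the sets in \eqref{eq:new}. Then an exact MMS allocation exists. The MMS values and such an allocation can be computed with $O(nm\log^2(2+m))$ arithmetic operations and $O(nm)$ space.
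\end{theorem}

\paragraph{Why the last line is needed.}
Take two identical agents and goods worth $5,5,2,2,2,2,2$, so the MMS is $10$. The contract has $L=(0,5)$, $T=(2,2)$, $w=(3,2)$, and $\tau=10$. Every acceptable spaced bundle has values $5,2,2,2$ and leaves only $9$. Thus Theorem~\ref{thm:teh} is false for this pair of values. In Algorithm~\ref{alg}, the second agent gets credit one and takes $5,2,2$. The two count vectors add up to $(1,4)+(1,3)=L+T$. The last line then gives the fives to one agent and the twos to the other.

\section{Preserving MMS with Credits}\label{sec:proof}

We first construct splits and contracts. We then follow one nonbasic agent through a removal, and finally show how a credit is repaid.

\subsection{Splits and Contracts}

\begin{lemma}\label{lem:split}
A nonbasic agent with a $k$-partition of $U$ at $t$ has a split whose tail has a $k$-partition at $s$ and is short, two-valued, or three-valued.
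\end{lemma}
\begin{proof}
Start with an empty head. Suppose the tail is not short and begins with a higher class of $N$ goods worth $H$. A bundle of the tail with fewer than $\ceil{N/k}$ of these goods is worth at most $(\ceil{N/k}-1)H+H<s$. Hence $k$ divides $N$, and every part of the partition contains exactly $N/k$ of them. Move the class to the head. The new tail has a $k$-partition at $s-(N/k)H>0$.

When this process stops, the tail is short or is the remaining lower part. A tail with only one positive value is short, and the lower part has at most three.
\end{proof}

We will repeatedly use a consequence of $E<\min\{w_1,w_2\}$. Let $x$ be an integer point with $w\cdot x+E\ge\tau$, and let $V\in\{L,T\}$. Then
\begin{equation}\label{eq:F}
 x_1\le V_1\ \Longrightarrow\ x_2\ge V_2,
 \qquad\text{and}\qquad
 x_2\le V_2\ \Longrightarrow\ x_1\ge V_1,
\end{equation}
since otherwise $w\cdot x\le\tau-\min\{w_1,w_2\}$. Part~(b) below is a variant of the integer decomposition property of lattice polygons.

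\begin{lemma}\label{lem:contract}
\begin{enumerate}[label=(\alph*)]
\item A two-valued tail with a $k$-partition at $s$ has a valid contract with zero credit.
\item Let $r\ge1$, and let $p$ be an integer point with $p\ge ro$ and $w\cdot p+E\ge r\tau$. Then $p$ is the sum of $r-1$ points from $\{L,T\}$ and one integer point of $Q(E)$.
\item Consider contracts with the same large and small goods, and integer points $x^l\in Q^l(E^l)$ with $\sum_lx^l\le c(D)$. Then $D$ contains disjoint bundles $D^l$ with $c(D^l)\in Q^l(E^l)$.
\end{enumerate}
In particular, if $c(D)\ge ro$ and $w\cdot c(D)\ge r\tau$, then $D$ has an $r$-partition at $s$.
\end{lemma}
\begin{proof}
(a) Let $\mathcal P$ be the convex hull of the sufficient points with first coordinate at most $m$, plus the nonnegative quadrant. The count vectors of the $k$ parts lie in $\mathcal P$, and so does their average $\theta/k$. Hence $\theta/k$ is at least some vertex of $\mathcal P$, or some point of a bounded edge. Take $L=T$ to be that vertex, or $L,T$ to be the ends of that edge. Then $\theta/k\in Q(0)$.

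(b) The case $r=1$ is immediate. For $r\ge2$ it suffices, by induction, to show that $p-L\ge(r-1)o$ or $p-T\ge(r-1)o$. The former can fail only in the second coordinate, and the latter only in the first. If both fail, then $p\le L+T+(r-2)o-(1,1)$. Since $w\cdot o\le\tau$, this gives $w\cdot p\le r\tau-w_1-w_2$, a contradiction.

(c) If $x^l_1>x^l_2$, then $x^l_1>x^l_2\ge T^l_2\ge T^l_1$, so we may lower $x^l$ to $T^l$. Now $0\le x^l_1\le x^l_2$ for all $l$. First put $x^l_1$ large goods in each $D^l$. Then add $x^l_2-x^l_1$ unused large or small goods to each. This gives $c(D^l)\ge x^l$.

The final statement follows from (b) and (c) with zero credit.
\end{proof}

\subsection{Removing the Selected Bundle}

Fix $k\ge2$ and a nonbasic agent as she is after line~\ref{line:prep}. Call $D\subseteq R$ \emph{adequate} if $c(D)\in Q(E)$ or, when she has no contract, if $v(D)\ge s$. Let $q_R\ge1$ be the least size of an adequate set spaced in $R$. Such a set exists for the same reason as $B$ does, and $S_{q_R}(R)$ is one. A set spaced in $R$ is \emph{light} if it has at most $q_R$ goods. It is \emph{minimal} if no adequate spaced set precedes it, so minimal sets are light. Finally, $D$ is \emph{safe} if $R\setminus D$ has a $(k-1)$-partition at $s$.

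The next lemma shows that a minimal set with positive shortfall has a very restricted form.

\begin{lemma}\label{lem:short}
Suppose the agent has a valid contract. Let $D$ be spaced in $R$, with count vector $x$ and shortfall $E'$. Then $\theta-x\ge(k-1)o$, so $D$ is safe if $E'\le0$. If $E'>0$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $D$ is adequate, $L\ne T$, and $x\le(T_1,L_2)$.
\item If $D$ has no large good or no small good, then $x\in\{L,T\}$ and $E'\le E$.
\item If $D$ is minimal and has both a large and a small good, then $E'<\min\{w_1,w_2\}$, and $|x_h-\theta_h/k|<1$ for some $h\in\{1,2\}$. Moreover, $D$ is the union of a proper suffix of the large goods and a proper suffix of the small goods.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $z=\theta/k$. Spacing gives $x\le\ceil z$, and $z\ge o$ with $o$ integral. Therefore
\[
 \theta-x\ge(k-1)\floor z\ge(k-1)o .
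\]
If $E'\le0$, then $D$ is safe by Lemma~\ref{lem:contract}. Assume $E'>0$. Then $\theta-x\ge(k-1)V$ holds for neither $V=L$ nor $V=T$. With $\sigma=w\cdot\theta+E-k\tau\ge0$, equation \eqref{eq:shortfall} reads
\begin{equation}\label{eq:id}
 w\cdot x+E=\tau+\sigma+E'.
\end{equation}

(a) We have $\floor z\ge o$, but neither $\floor z\ge L$ nor $\floor z\ge T$. Hence $\floor{z_2}<L_2$ and $L_1\le\floor{z_1}<T_1$. So $L\ne T$ and $x\le\ceil z\le(T_1,L_2)$. By \eqref{eq:F}, every integer point $p\le(T_1,L_2)$ with $w\cdot p+E\ge\tau$ satisfies $p\ge o$ and thus lies in $Q(E)$. By \eqref{eq:id}, this applies to $x$.

(b) Without large goods, $x_1=0$. Then $L_1=0$ and, by \eqref{eq:F} and (a), $x=L$. Without small goods, $T_1\ge x_1=x_2\ge T_2\ge T_1$, so $x=T$. In both cases \eqref{eq:id} gives $E'\le E$.

(c) Some small good lies outside $D$. Otherwise the coordinates of $\theta-x$ would be equal and at least $(k-1)T_2$, giving $\theta-x\ge(k-1)T$.

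Exchange a large good of $D$ for an unselected small good, or delete a small good of $D$. The resulting spaced sets precede $D$, so they are not adequate. Their count vectors are $x-(1,0)$ and $x-(0,1)$. By the observation in (a), both violate $w\cdot p+E\ge\tau$. With \eqref{eq:id}, this yields $E'<w_1$ and $E'<w_2$.

Since $D$ is adequate and minimal, it contains no zero-valued good, and none of its goods has a later unselected good of the same value. So $D$ is the union of two suffixes. Suppose it contains all large goods. Then $1\le\theta_1\le\ceil{\theta_1/k}$, so $\theta_1=1$ and $L_1=0$. It follows that $E'=w_2\bigl((k-1)L_2-\theta_2+x_2\bigr)$, contradicting $0<E'<w_2$. Both suffixes are therefore proper.

Finally, $w\cdot z=\tau+(\sigma-E)/k<w\cdot x+E$, which rules out $x\le z-(1,1)$. Hence some $h$ satisfies $z_h-1<x_h\le\ceil{z_h}<z_h+1$.
\end{proof}

We also need counterparts of Teh's two partition properties. The first holds for tails without a contract, and the second holds even in the presence of a credit.

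\begin{lemma}\label{lem:tail}
\begin{enumerate}[label=(\roman*)]
\item If the agent has no contract, every minimal set is safe.
\item With or without a contract, if $k\ge3$, $D$ is light, and $g\in R$, then $R\setminus(D\cup\{g\})$ has a $(k-2)$-partition at $s$.
\end{enumerate}
\end{lemma}

Part~(ii) handles bundles that take less than their share of the head. What they leave there makes up for what they take from the tail.

\begin{lemma}\label{lem:head}
Let $B$ be spaced in $U$, and suppose no spaced bundle that the agent accepts precedes $B$. If $B$ is even, then $B\cap R$ is minimal. Otherwise $U\setminus B$ has a $(k-1)$-partition at $t$.
\end{lemma}

Appendices~\ref{app:tail} and~\ref{app:head} prove these two lemmas.

\subsection{Repaying a Credit}

In the next lemma, agent $i$ holds a bundle with count vector $x$. Agent $j$ holds one with count vector $y$, which she accepts only because of her new credit $E'$. After the redivision, at most one of them relies on a credit, and it is her old one.

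\begin{lemma}\label{lem:exchange}
Let $i$ and $j$ be similar agents with valid contracts. Let $x$ be an integer point and $h\in\{1,2\}$, with
\[
 |x_h-\theta_h/k|<1
 \qquad\text{and}\qquad
 E^i/w^i_{3-h}\ \ge\ E^j/w^j_{3-h}.
\]
Suppose $E'=(k-1)\tau^j-w^j\cdot(\theta-x)$ satisfies $0<E'<\min\{w^j_1,w^j_2\}$. Then for every integer point $y\in Q^j(E')\setminus Q^j(0)$ there are $\xi\in\{0,1\}$ and integer points
\[
 p^i\in Q^i(\xi E^i),\qquad p^j\in Q^j((1-\xi)E^j),\qquad\text{with}\quad p^i+p^j=x+y.
\]
\end{lemma}
\begin{proof}
The argument is unchanged when we swap the two coordinates together with the roles of $L$ and $T$, so let $h=2$. We omit the superscript $j$. Put
\[
 z=\theta/k,\quad W=x+y,\quad e_1=(1,0),\quad f=E^i/w^i_1,\quad \sigma=w\cdot\theta+E-k\tau\ge0 .
\]
By assumption, $E/w_1\le f<1$.

We have $y\ge o$, but neither $y\ge L$ nor $y\ge T$. Thus $y_2<L_2$ and $y_1<T_1$. By \eqref{eq:F} with credit $E'$, the latter gives $y_2>T_2$. Since $y_2$ is an integer and $|x_2-z_2|<1$,
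\begin{equation}\label{eq:range}
 T_2<(W-z)_2<L_2 .
\end{equation}
Adding $w\cdot y\ge\tau-E'$ to the identity \eqref{eq:id} gives
\begin{equation}\label{eq:total}
 w\cdot W+E\ge2\tau+\sigma .
\end{equation}

Apply Lemma~\ref{lem:contract}(b) to the contract of $i$. It gives integer points $P^1,\dots,P^k$ with sum $\theta$ and $P^l\in Q^i(\xi_lE^i)$, where $\xi_k=1$ and all other $\xi_l$ are zero. Hence $P^l+\xi_lfe_1\in Q^i(0)$ for each $l$. The pairs $(P^l,\xi_l)$ have average $(z,1/k)$, and
\[
 w\cdot z+E/k=\tau+\sigma/k\le\tau+\sigma .
\]
So one of these pairs, say $(P,\xi)$, satisfies $w\cdot P+\xi E\le\tau+\sigma$. By convexity and \eqref{eq:total}, every $(p,\lambda)$ on the segment from $(z,1/k)$ to $(P,\xi)$ satisfies
\begin{equation}\label{eq:path}
 p+\lambda fe_1\in Q^i(0)
 \qquad\text{and}\qquad
 w\cdot(W-p)+(1-\lambda)E\ge\tau .
\end{equation}

Suppose first that $T_2\le(W-P)_2\le L_2$. Then \eqref{eq:path} and \eqref{eq:F} give $(W-P)_1\ge L_1$. Thus $W-P\in Q((1-\xi)E)$, and we take $p^i=P$ and $p^j=W-P$.

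Otherwise, by \eqref{eq:range}, some $(p,\lambda)$ on the segment has $(W-p)_2=V_2$ for a point $V\in\{L,T\}$. Take $p^j=V\in Q(0)$ and $p^i=W-V$. Then $p^i_2=p_2$, and the inequality in \eqref{eq:path} becomes
\[
 w_1(p^i_1-p_1)+(1-\lambda)E\ge0 .
\]
Since $E/w_1\le f$, we obtain $p^i+fe_1\ge p+\lambda fe_1$. Hence $p^i+fe_1\in Q^i(0)$. This gives $w^i\cdot p^i+E^i\ge\tau^i$. It also gives $p^i\ge o^i$, because $p^i$ is integral and $f<1$. So $p^i\in Q^i(E^i)$, and the conclusion holds with $\xi=1$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove the following claim by induction on $k$.
\begin{quote}
On any input meeting its requirement, Algorithm~\ref{alg} returns disjoint bundles. Every agent left below her target is a creditor who accepts her bundle, and no two such agents are similar.
\end{quote}
The first call has no creditors, so the claim with $t_i=\mu_i$ yields an MMS allocation. For $k=1$, a creditor accepts $U$ by \eqref{eq:valid}, and any other agent reaches her target. Let $k\ge2$.

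\paragraph{The recursive call meets the requirement.}
Every agent outside $J$ has a $(k-1)$-partition of $U\setminus B$ at her target. For basic agents this is Theorem~\ref{thm:teh}. For a nonbasic agent it is Lemma~\ref{lem:head}, unless $B$ is even. If $B$ is even, then $B\cap R$ is minimal, and it is safe by Lemma~\ref{lem:tail}(i) or Lemma~\ref{lem:short}. We complete the partition by sharing each class of $K\setminus B$ equally among the $k-1$ parts.

For an agent in $J$, the bundle $B$ is even. So $B\cap R$ is minimal, and her split restricts to a split for $k-1$ agents with the same $s$. By Lemma~\ref{lem:short}, she accepts $B$, her shortfall is below $\min\{w_1,w_2\}$, and $\theta-x\ge(k-1)o$. Together with \eqref{eq:shortfall}, this shows that her new contract is valid.

\paragraph{The agents in $J^*$ are similar.}
Divide $B$ into maximal runs of consecutive ranks of $U$, and consider any agent in $J^*$. By Lemma~\ref{lem:short}(c), the last run consists of the selected small goods, and the run before it consists of the selected large goods. These runs end at her last small good and her last large good. If $B$ has $\ell$ goods before these two runs, then her head has $k\ell$ goods, because $B$ is even. Thus $B$ alone determines her large and small goods. The agents in $J^*$ therefore share $\theta$ and $x$, and Lemma~\ref{lem:short}(c) supplies the index $h$. By the definition of $J^*$, no agent in $J\setminus J^*$ is similar to one in $J^*$.

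\paragraph{Returning from the call.}
Let $Z\subseteq J\setminus\{i\}$ be the set of agents whom the recursive call leaves below their targets. No two of them are similar on $U\setminus B$, so no two are similar on $U$. In particular, $|Z\cap J^*|\le1$. Each agent in $Z\setminus J^*$ has $0<E'\le E$ by Lemma~\ref{lem:short}(b). She is thus a creditor in the present call and still accepts her bundle.

If $J=\varnothing$, then $Z=\varnothing$. Agent $i$ accepts $B$, so she reaches her target or is a creditor. If $J\ne\varnothing=J^*$, then $i$ reaches her target by Lemma~\ref{lem:short}(b). The claim holds in both cases.

Now let $i\in J^*$. If $Z\cap J^*=\varnothing$, the claim holds because $i$ accepts $B$ and is similar to no agent in $Z$. Otherwise let $Z\cap J^*=\{j\}$, and let $y$ be the count vector of the tail goods held by $j$. She accepts her bundle in the recursive call but is below her target, so $y\in Q^j(E')\setminus Q^j(0)$. The choice of $i$ and Lemma~\ref{lem:short}(c) give the other hypotheses of Lemma~\ref{lem:exchange}.

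Use Lemma~\ref{lem:contract}(c) to redivide the large and small goods of $i$ and $j$ according to $p^i$ and $p^j$, with each agent keeping her head goods. One of the two now reaches her target. The other accepts her bundle under her contract in the present call, so she reaches her target or is a creditor. She is similar to no agent in $Z\setminus J^*$. This proves the claim. The complexity bounds are shown in Section~\ref{sec:time}.
\end{proof}

\section{Efficient Implementation}\label{sec:time}

We count arithmetic operations, including comparisons and rounding. Assume $n\le m$, as otherwise all shares are zero, and write $\Lambda=\log(2+m)$. The ordered reduction takes $O(nm\Lambda)$ operations. \citet[Appendix~D]{teh} recognizes the basic agents and computes their shares within this bound. For any other agent, the lower part ends at her second or third smallest positive value, and both options can be checked in linear time.

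\paragraph{Computing the shares.}
Equation~\eqref{eq:rec} reduces a nonbasic agent's share to the $k$-bundle MMS of her lower part, for some $k\le n$. A positive target $s$ for that part can be tested in $O(m)$ operations as follows.

For $\{0,a,b\}$, Lemma~\ref{lem:contract} and its proof show that $s$ is feasible exactly when $\theta/k\in\mathcal P$. This polygon is generated by the lowest sufficient point at each first coordinate $0,\dots,m$, so one convex-hull scan finds it.

For $\{0,1,2,d\}$, let $n_1,n_2,n_d$ be the multiplicities and let $s$ be an integer. If part $l$ has $N_l$ goods worth $d$, its deficit is $\delta_l=\max\{s-dN_l,0\}$. The ones and twos can cover these deficits exactly when
\[
 \textstyle\sum_l\delta_l\le2n_2+n_1\qquad\text{and}\qquad\sum_l\ceil{\delta_l/2}\le n_2+n_1 .
\]
For sufficiency, first use twos wherever a deficit of at least two remains. In each sum, the summand is the positive part of a nonincreasing function of $N_l$ that falls by a constant when $N_l$ grows by two. So if two counts differ by at least three, moving two goods from the larger to the smaller increases neither sum. We may thus assume that the counts differ by at most two. Up to order there are $O(k)$ such distributions, and each is tested in constant time.

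The MMS of the lower part has the form $\alpha a+\beta b$ with integers $0\le\alpha,\beta\le2m$, taking $(a,b)=(d,1)$ for the second family. We binary search over the ranks of these sums. A sum of given rank can be selected in $O(m\Lambda)$ operations \citep{jm}, so each share costs $O(m\Lambda^2)$.

\paragraph{Splits and contracts.}
Every class in a head has at least $k$ goods. The procedure of Lemma~\ref{lem:split} therefore inspects at most $m/k+1$ classes, each located by binary search. This costs $O(m\Lambda)$ per call for all agents together.

Each agent needs only one polygon $\mathcal P$ during the recursion. Her pair $(a,b)$ is the same whenever her tail is two-valued, since values can only disappear. So is her residual target. To see this, let $s'$ be the residual target before a higher class of value $H$ with $k\ell$ remaining goods, where $\ell=0$ is allowed. The goods below that class have a $k$-partition at $s'-\ell H$, so $0<s'-\ell H\le H$. This determines $\ell$ from $s'$, and hence $s$ from $t$. Each contract is then found by binary search on the edges of $\mathcal P$.

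\paragraph{Selecting and redividing bundles.}
Acceptance is preserved when the ranks of a spaced bundle decrease and it stays spaced. For an agent with a contract, this holds because an accepted spaced bundle already has the maximum number $|K|/k$ of head goods. Acceptance is also decided by a constant number of fixed additive functions: the value, the value in the higher classes, and the number of goods at each lower value.

These two facts let us use the search of \citet[Section~5]{teh}. Find the least $q$ for which someone accepts $S_q(U)$, and maximize the ranks one at a time by binary search. A candidate $r$ for the $j$-th rank is tested on its earliest completion, whose $l$-th rank is $\max\{(l-1)k+1,\,r+l-j\}$ for $l\ge j$. This is an interval followed by a suffix of $S_q(U)$. Binary indexed trees and stored suffix sums evaluate it in $O(\Lambda)$ operations per agent. At most $m$ goods are selected in total, so all searches and tree updates cost $O(nm\Lambda^2)$.

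The proof of Lemma~\ref{lem:exchange} leaves five candidates to test: $p^i\in\{L^i,T^i,P^k\}$ or $p^j\in\{L^j,T^j\}$. A redivision thus costs $O(m)$. Storing the contracts of all calls takes $O(n^2)$ space, which is $O(nm)$.

\section{Discussion}

A lower part with two positive values needs no arithmetic relation between them, even alongside zero-valued goods, higher classes, and agents from the other families. On instances from \eqref{eq:old}, Algorithm~\ref{alg} coincides with Teh's algorithm. On the larger domain we do not retain two of its features: a removal may lower a remaining agent's MMS, and our proof requires a particular choice of recipient.

Lemma~\ref{lem:exchange} relies on an agent's tradeoffs lying along one segment with integer endpoints. Three positive lower values need not give such a segment. We handle $\{0,1,2,d\}$ because it needs no credit while all three positive values are present. We have not settled the families $\{0,1,a,b\}$ with arbitrary integers $a,b$, or $\{0,1,\dots,5\}$.

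\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

If $D$ is safe, then (ii) holds for $D$, since deleting $g$ affects at most one part. Write $q=q_R$ and $S=S_q(R)$. The set $S$ dominates every light set, so both statements follow whenever $S$ is safe.

\subsection*{Tails with a contract}

Only (ii) is needed, and we may assume that $D$ has shortfall $E'>0$. Let $x=c(D)$. By Lemma~\ref{lem:short}(a), $D$ is adequate, $L_1<T_1$, and $x\le(T_1,L_2)$. Since $D$ is light, $|D|=q$.

Suppose $T_1=1$. Then $L_1=0$ and $w_2=1$, so $E<1$. The shortfall is an integer, so \eqref{eq:id} gives $w\cdot x>\tau$. This forces $x_1=1$ and $x_2>T_2$. The first $T_2$ goods of $D$ then form a smaller spaced set with count vector $T$, contrary to the definition of $q$. Hence $T_2\ge T_1\ge2$ and $\tau\ge2(w_1+w_2)$.

Let $D^-$ be $D$ without its last good. It is not adequate, so Lemma~\ref{lem:short}(a) gives $w\cdot c(R\setminus D^-)\ge(k-1)\tau$. The set $R'=R\setminus(D\cup\{g\})$ lacks at most two more goods, each of weight at most $w_1+w_2$. Thus $w\cdot c(R')\ge(k-2)\tau$. Also, $c(R')$ is nonnegative and at least $(k-1)o-(1,1)$. As $o$ is a nonnegative integer point, $c(R')\ge(k-2)o$. Lemma~\ref{lem:contract} gives the required partition.

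\subsection*{Short tails without a contract}

Here $q=\ceil{s/H}\le\ceil{N/k}$. Some part of a $k$-partition at $s$ contains at least $q$ goods worth $H$. That part dominates $S$, so $S$ is safe.

\subsection*{Three-valued tails}

Scale the positive values to $1,2,d$, where $d\ge3$ is odd, and round $s$ up to an integer. All three values occur in $R$. Fix a $k$-partition of $R$ at $s$. The last good of $S$ has positive value, and $S$ without it is worth at most $s-1$.

If the last good is worth $d$, there are at least $(q-1)k+1$ such goods. Some part contains $q$ of them, so $S$ is safe.

If it is worth one, then $v(S)=s$. Deal the goods worth at least two cyclically, in rank order, into $k$ piles. The first pile is the most valuable. It consists of the nonunit goods of $S$, so it is worth less than $s$. As $v(R)\ge ks$, the ones suffice to raise every pile to exactly $s$. The first pile then has the same values as $S$, so $S$ is safe.

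It remains to consider a last good worth two, with $S$ not safe. Say $S$ has $\alpha\ge1$ goods worth $d$ and $\gamma=q-\alpha\ge1$ twos. By the pigeonhole principle, some part $P_1$ has at least $\alpha$ goods worth $d$, and some part $P_2$ has at least $q$ goods worth two or more. No part dominates $S$. So $P_2$ has at most $\alpha-1$ goods worth $d$ and at least $\gamma+1$ twos, and $P_2\ne P_1$.

A \emph{copy} of a set is a set with the same multiset of values. If two parts together contain a copy of a set worth at most $s$, that set is safe, because the rest of the two parts is worth at least $s$. Since $P_1\cup P_2$ contains a copy of $S$, we must have
\[
 v(S)=\alpha d+2\gamma=s+1 .
\]

\paragraph{Statement (ii).}
Removing the copy of $S$ from $P_1\cup P_2$ leaves value at least $s-1\ge d$. By domination, the complement of any light set therefore contains $k-2$ disjoint bundles worth at least $s$ and a further disjoint bundle worth at least $d$. The latter can replace $g$.

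\paragraph{Statement (i).}
A minimal set is not a copy of $S$, since exchanging a two for a one would leave value $s$. It is thus dominated by a set with one of the following two patterns.

The first pattern has $\alpha-1$ goods worth $d$ and $\gamma+1$ twos. It is worth at most $s$ and occurs in $P_1\cup P_2$, so it is safe.

The second pattern has $\alpha$ goods worth $d$, $\gamma-1$ twos, and a single one. It is worth $s$, so it is safe if $P_1\cup P_2$ contains a one. Otherwise a third part $P_3$ contains a one. Remove that good from $P_3$, leaving a set $A'$ with $v(A')\ge s-1$. Remove the rest of the pattern from $P_1\cup P_2$, leaving a set $A$ with $v(A)\ge s+1$. It suffices to move exactly one unit of value from $A$ to $A'$.

The twos in $P_2$ total at least $s-(\alpha-1)d=d+2\gamma-1$, so the twos in $A$ total at least $d+1$. If $A'$ contains a good worth $d$, exchange it for $(d+1)/2$ twos from $A$.

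Otherwise the positive goods of $A'$ are ones and twos totaling at least $s-1\ge d$. Since $d-1$ is even, some of them total exactly $d-1$. The part $P_1$ has more than $\alpha$ goods worth $d$: with exactly $\alpha$ and no ones, it would need at least $\gamma$ twos and would dominate $S$. So $A$ contains a good worth $d$, and we exchange it for the goods totaling $d-1$. \qed

\section{Proof of Lemma~\ref{lem:head}}\label{app:head}

Let $|K|=k\ell$, and divide $K$ into $\ell$ consecutive blocks of $k$ goods. Block $j$ has a single value $H_j$, and $\sum_jH_j=t-s$. The bundle $S_\ell(U)\cup S_{q_R}(R)$ is spaced and accepted, so $|B|\le\ell+q_R$.

Suppose $B$ is even. Then $|B\cap K|=\ell$, so $(B\cap K)\cup D$ is spaced in $U$ exactly when $D\subseteq R$ is spaced in $R$. If an adequate spaced $D$ preceded $B\cap R$, then $(B\cap K)\cup D$ would be an accepted spaced bundle preceding $B$. Hence $B\cap R$ is minimal.

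Now suppose $B$ is not even, and put $e=\ell-|B\cap K|\ge0$. The set $B\cap R$ has at most $q_R+e$ goods, and at most $\ceil{X/k}+e$ of the first $X$ goods of $R$. Deleting its first $e$ goods, or all of them if there are fewer, leaves a light set. Note also that $v(R)\ge s$. This follows from the $k$-partition of $R$ or, for an agent with a contract, from Lemma~\ref{lem:contract}(b) and $k\ge2$.

For each $j$, the bundle $B$ contains at most $j$ goods from the first $j$ blocks. So $K\setminus B$ has at least $j(k-1)$ goods worth $H_j$ or more. Deal its first $(k-1)\ell$ goods cyclically into $k-1$ piles. The $j$-th good of each pile is worth at least $H_j$, so each pile is worth at least $t-s$. Exactly $e$ head goods are left over. By Definition~\ref{def:ext}, each is worth at least $v(R)\ge s$.

If $e\ge k-1$, these spare goods raise all piles to $t$. If $1\le e\le k-2$, they raise $e$ piles to $t$. In this case $B\cap R$ is a light set together with at most $e$ other goods. Apply Lemma~\ref{lem:tail}(ii) and discard at most $e-1$ further parts. This leaves $k-1-e$ disjoint bundles in $R\setminus B$ worth at least $s$, one for each remaining pile.

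Finally, let $e=0$. Since $B$ is not even, there are a pile and an index $j$ such that the pile's $j$-th good has value $H>H_j$. Definition~\ref{def:ext} gives $H\ge H_j+v(R)$, so that pile is already worth at least $t$. If $k\ge3$, Lemma~\ref{lem:tail}(ii) applied to the light set $B\cap R$ supplies bundles worth at least $s$ for the other $k-2$ piles. \qed

\end{document}
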